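# The Exact Price of Stale Gradients in Nonstationary Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Hogan and Wells showed that momentum SGD lags behind a drifting minimizer when its step size obeys a prescribed cap. They conjectured that, for adaptive schemes, the lag is governed by an effective averaging horizon. We remove the cap and determine the lag. For time-varying losses with condition number $\kappa$, the best worst-case contraction factor of Heavy-Ball with momentum $\beta$ is exactly the positive root of $r^2=(1-\beta)\frac{\kappa-1}{\kappa+1}r+\beta$. A constant step attains it, and no step-size rule does better, even one that knows the minimizer. Under drift $\Delta$ per round, the optimal tracking error is $(1+O(\kappa^{-1/2}))\frac{\kappa}{2}\frac{1+\beta}{1-\beta}\Delta$. We also obtain the minimax rate with noise, matching bounds for adaptive momentum, and a lower bound for alignment-triggered restarts. For general averaging weights the conjecture fails: past a sharp threshold, *longer* memory reduces the optimal error from order $\kappa^2\Delta$ to $O(\kappa\Delta)$.

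## 1 Introduction

A learner facing distribution shift must follow the minimizers

$$\theta_t^\star=\arg\min_{\theta\in\mathbb R^d}G_t(\theta)\tag{Opt}$$

of a sequence of $\mu$-strongly convex, $L$-smooth risks. It sees one noisy gradient per round. The minimizer moves by $\Delta$ per round, and the noise has variance $\sigma^2$. Put

$$\kappa=\frac L\mu,\qquad H=H(\beta)=\frac{1+\beta}{1-\beta}.$$

Sahu, Hogan and Wells [1] analyze SGD with momentum $\beta$ in this setting. After tuning, their bound on the steady-state mean squared error has order

$$\kappa^4H^4\Delta^2+\big(H\sigma^2\Delta/\mu^2\big)^{2/3}.\tag{1.1}$$

They also prove that momentum needs an *inertia window* of order $\kappa H$ rounds to respond to a shift. That lower bound concerns constant steps of size $O((1-\beta)^2/L)$, and the window comes from this restriction. Their hard instance is a scalar quadratic, which a line search solves at once.

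They leave adaptive weights and restarts open, and conjecture that substantial weight on old gradients always causes lag. This leads to the question we study:

> *Can any choice of step sizes, momentum parameters or restarts undo the delay caused by averaging old gradients?*

**Our contributions.**

1. **An exact inertia bound without a step-size cap.** We find the optimal contraction factor for every $\beta$ and $\kappa$, and the optimal tracking error with its leading constant. The lower bounds use quadratics in the plane and allow the learner to know each loss completely.

2. **The limit of improvement of (1.1).** The bound can be lowered to $\kappa^2H^2\Delta^2+(\sigma^2\Delta/\mu^2)^{2/3}$, and no further.

3. **Adaptive momentum and restarts.** For state-dependent $\beta_t$, progress is governed by $\sum_t1/H(\beta_t)$. This proves a precise form of the conjecture for methods that move along their momentum buffer. Restarts at a fixed misalignment threshold give no asymptotic gain as $\kappa\to\infty$.

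4. **A counterexample for general weights.** In a two-parameter family containing Nesterov's method, we locate a sharp boundary beyond which the lag penalty disappears.

### 1.1 Related Work

#### 1.1.1 Momentum on a Fixed Objective

Goujaud, Taylor and Dieuleveut [2] use planar cycles to show that constant-parameter Heavy-Ball does not accelerate. Recent papers refine the worst-case rates of Heavy-Ball [3, 4] and Nesterov's method [5], the last using planar spirals. These results concern one objective and constant parameters.

The behavior of constant-parameter momentum at complex eigenvalues is classical [6] and has been applied to games [7]. Our environment makes symmetric Hessians imitate such an eigenvalue. At $\beta=0$, our rate is Kantorovich's rate for steepest descent [8].

#### 1.1.2 Limitations and Instabilities of Momentum

Momentum can diverge under changing Hessians [9] or covariate shift [10]. Sector conditions and the circle criterion certify stability for constant parameters [11, 12], and our constant-step upper bound is an explicit certificate of that kind.

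Gradient descent is optimal on certain classes defined by sector-type inequalities [13, 14]. Those barriers contain no momentum penalty. Our main new tool is an indefinite potential that a step of any length leaves unchanged.

#### 1.1.3 Optimization in Nonstationary Environments

Tracking bounds for gradient descent and SGD appear in [9, 15]. Yuan, Ying and Sayed [16] show that small-step momentum behaves like rescaled SGD on stationary problems. Jin, Zheng and Guo [17] study momentum LMS with nonstationary data. Gradient-triggered restarts are due to O'Donoghue and Candès [18], and the family in Section 3.4 is the quasi-hyperbolic momentum of Ma and Yarats [19].

## 2 Preliminaries

### 2.1 Notation

Throughout, $0<\mu<L$ and

$$\ell=\frac{L+\mu}2,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad s=\sqrt{1-q^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad \tau=\frac sq .$$

For $\beta\in[0,1)$, let $r(\beta)$ be the positive root of

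$$r^2=(1-\beta)\,q\,r+\beta.\tag{2.1}$$

The tracking error is $e_t=\theta_t-\theta_t^\star$, with $e_0$ deterministic. The drift is $\Delta_t=\theta_t^\star-\theta_{t+1}^\star$. The symbol $\asymp$ hides universal constants.

### 2.2 Problem setup

We use the tracking model of [1]. In round $t\ge0$, the learner receives $g_t=\nabla G_{t+1}(\theta_t)+\xi_{t+1}$.

**Assumption 2.1 (Predictable losses).** The loss $G_{t+1}$ and the learner's state at time $t$ are measurable with respect to the history $\mathcal F_t$. Each loss is $\mu$-strongly convex and $L$-smooth, and $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$.

**Assumption 2.2 (Second moments).** For all $t$, $\mathbb E\|\Delta_t\|^2\le\Delta^2$ and $\mathbb E\|\xi_{t+1}\|^2\le\sigma^2$.

An *environment* specifies $\theta_0^\star$, the losses and the noise, subject to these assumptions. It is *noiseless* if $\xi_{t+1}=0$ and $\|\Delta_t\|\le\Delta$ surely. We study

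$$m_{t+1}=\beta_tm_t+(1-\beta_t)g_t,\qquad\theta_{t+1}=\theta_t-\eta_tm_{t+1},\qquad m_0=0.\tag{M}$$

Constant parameters give the Heavy-Ball method of [1], with step size $\gamma=(1-\beta)\eta$.

A *policy* is any rule for choosing $\beta_t\in[0,1)$ and $\eta_t\in\mathbb R$. It may use the history, randomness, and full knowledge of $G_{t+1}$. This covers line searches, normalized steps and bias correction. More generally, any buffer update $m_{t+1}=a_tm_t+b_tg_t$ with $a_t\ge0$ and $b_t>0$ takes the form (M), with $\beta_0=0$, after dividing the buffer by its total weight.

Let $\Pi_\beta$ be the policies with $\beta_t\ge\beta$ for all $t\ge1$. For a class $\Pi$ of policies and a dimension $d\ge2$, define

$$\mathcal E(\Pi)=\inf_{\Pi}\ \sup_{\text{noiseless environments}}\ \mathbb E\,\limsup_{t\to\infty}\|e_t\|.$$

Our hard environments react to the current iterate, as Assumption 2.1 permits. Against a deterministic policy, they produce a fixed sequence of losses.

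## 3 Theoretical Results

### 3.1 Bounds in expectation

**Theorem 3.1 (Heavy-Ball with a constant step).** Run (M) with constant $\beta$ and $0<\eta\le1/(\ell H)$. Then

$$\big(\mathbb E\|e_t\|^2\big)^{1/2}\le\sqrt2\left[(1+\eta\mu)^{-t}\|e_0\|+\frac{\Delta}{\eta\mu}+2\sigma\sqrt{\frac\eta\mu}\right].$$

If $\eta=1/(\ell H)$ and the environment is noiseless, then $\limsup_t\|e_t\|\le\frac{\kappa+2}2H\Delta$. If also $\Delta=0$, then $\|e_t\|\le\sqrt2\,r(\beta)^t\|e_0\|$.

Compared with [1], the admissible steps are larger by a factor of order $\kappa$. The squared drift term and the initialization prefactor are both smaller by a factor $(1-\beta)^2$. We next show that this is as far as one can go.

### 3.2 Minimax bounds

**Theorem 3.2 (Exact contraction factor).** There is a noiseless environment of quadratics on $\mathbb R^2$, with a common minimizer and any prescribed $e_0$, in which every policy satisfies

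$$\|e_T\|\ge q\sqrt{1-\beta_0^2}\ \prod_{t=1}^{T-1}r(\beta_t)\ \|e_0\|\qquad\text{for all }T\ge1.$$

Consequently, when $\Delta=\sigma=0$, the best worst-case value of $\limsup_T\|e_T\|^{1/T}$ over $\Pi_\beta$ is exactly $r(\beta)$. It is attained by the constant step $\eta=\frac2{L+\mu}\cdot\frac{1-\beta}{1+\beta}$.

The bound holds on every trajectory, with the values $\beta_t$ that the policy actually used. It identifies the effective averaging horizon as the harmonic mean of the numbers $H(\beta_t)$.

**Theorem 3.3 (Adaptive momentum).** Let $\Delta=\sigma=0$ and $\beta_0=0$, and put $F_T=\sum_{t<T}1/H(\beta_t)$.

1. In the environment of Theorem 3.2, every policy has $\|e_T\|\ge q^{F_T}\|e_0\|$.
2. In every environment, however the $\beta_t$ are chosen, the steps $\eta_t=(1-\beta_t)/(16\ell)$ give $\|e_T\|\le e^{-F_T/(64\kappa)}\|e_0\|$.

Thus, for $\kappa\ge2$, a total $F_T$ of order $\kappa$ is necessary and sufficient to halve the error. We now let the minimizer move.

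**Theorem 3.4 (Optimal tracking error).** For every $\kappa>1$ and $\beta\in[0,1)$,

$$\frac{(\sqrt\kappa-1)^2}{2}\,H\Delta\ \le\ \mathcal E(\Pi_\beta)\ \le\ \frac{\kappa+2}2\,H\Delta.$$

The lower bound holds for $\liminf_t\|e_t\|$ on every trajectory, even when $e_0=0$.

For example, take $\kappa=1000$ and $\beta=0.9$. The optimal error lies between $8908\Delta$ and $9519\Delta$, whereas gradient descent achieves at most $501\Delta$.

**Corollary 3.5 (Minimax rate with noise).** Let $\kappa\ge2$, $d\ge2$, $\Delta>0$ and $e_0=0$. Over policies in $\Pi_\beta$ that observe the losses only through the $g_t$,

$$\inf\ \limsup_{T\to\infty}\ \sup_{\text{environments}}\mathbb E\|e_T\|^2\ \asymp\ \kappa^2H^2\Delta^2+\big(\sigma^2\Delta/\mu^2\big)^{2/3}.$$

### 3.3 Restarts

For nonzero $g_t$ and $m_t$, define the misalignment score

$$S_t=1-\frac{\langle g_t,m_t\rangle}{\|g_t\|\,\|m_t\|}.$$

Up to a sign convention and a regularizing constant, [1] proposes restarting when this score stays large, and asks whether doing so provably helps. A *restart* replaces $m_t$ by $0$ after $g_t$ is observed and before (M) is applied.

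**Theorem 3.6 (Alignment-triggered restarts).** Consider (M) with constant $\beta$ and restarts.

1. Suppose restarts occur only when $S_t\ge(8+2\log H)/(\kappa-1)$. For any step-size rule, some noiseless environment forces
$$\liminf_t\|e_t\|\ge H^{-1/(\kappa-1)}\,\frac{(\sqrt\kappa-1)^2}{2}\,H\Delta.$$
2. Suppose a restart occurs whenever $S_t>1/(8\kappa)$. Take $\eta_t=\|g_t\|/(2\ell\|m_{t+1}\|)$, or $\eta_t=0$ if $g_t=0$. Then $\limsup_t\|e_t\|\le8\kappa\Delta$ in every noiseless environment.

For fixed $\beta$ and any fixed positive threshold, restarts therefore leave even the leading constant unchanged as $\kappa\to\infty$. Momentum can be harmful while it is almost perfectly aligned with the gradient.

### 3.4 General averaging weights

For $0<p<\beta<1$, consider

$$m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t-\eta_t\big[(1-p)g_t+p\,m_t\big],\qquad m_0=0.\tag{Q}$$

Its averaging kernel puts weight $p$ on old gradients and has mean age $h=p/(1-\beta)$. The limiting case $p=\beta$ is Heavy-Ball. The case $p=\beta^2$ is Nesterov's method, written at its look-ahead points.

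Let $\Pi_{\beta,p}$ consist of (Q) with arbitrary step-size rules. In this subsection, put

$$H=1+2h,\qquad\Lambda=\frac{4(\beta-p)}{(\kappa-1)(1-\beta)^2H}.$$

This agrees with the earlier $H$ when $p=\beta$.

**Theorem 3.7 (A sharp threshold).** Fix $\varepsilon\in(0,1)$ and let $\kappa\ge\kappa_0(\varepsilon)$. The implied constants below depend only on $\varepsilon$.

1. If $\Lambda\le1-\varepsilon$, then
$$(1-\Lambda)\big(1-O(\kappa^{-1/2})\big)\frac{\kappa H\Delta}2\ \le\ \mathcal E(\Pi_{\beta,p})\ \le\ \big(1+O(\kappa^{-1/2})\big)\frac{\kappa H\Delta}2 .$$
2. If $\Lambda\ge1+\varepsilon$, then $\mathcal E(\Pi_{\beta,p})=O(\kappa\Delta)$.

Constant steps attain both upper bounds.

For Nesterov's method, $\Lambda\le3/(\kappa-1)$. Its optimal error is therefore asymptotic to $\frac\kappa2\big(1+\frac{2\beta^2}{1-\beta}\big)\Delta$, uniformly in $\beta$.

For $p=1/2$ and large $H$ and $\kappa$, we have $\Lambda\sim2H/\kappa$. At $H=0.49\kappa$, every step-size rule suffers worst-case error $\Omega(\kappa^2\Delta)$. At $H=0.51\kappa$, a constant step achieves $O(\kappa\Delta)$.

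Finally, $\Lambda\to\infty$ as $\beta\uparrow1$ with $p$ and $\kappa$ fixed. A method can thus put 99% of its weight on gradients of arbitrarily large mean age and still track within a constant factor of gradient descent. The conjecture of [1], read as a claim about all averaging weights, is false.

## 4 Conclusion

The inertia window of [1] holds without any restriction on step sizes. Heavy-Ball multiplies the optimal drift-induced error of gradient descent by asymptotically $(1+\beta)/(1-\beta)$, while leaving the order of the statistical term unchanged. Giving the current gradient its own weight can remove the penalty.

**Future work and extensions.** Our lower bounds use changing curvature and scalar step sizes. They do not cover coordinatewise methods such as Adam, or the gradient-variation budgets also studied in [1]. Randomized policies against an oblivious environment remain open, as does the gap between the two thresholds in Theorem 3.6.

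# Appendix

## A Outline of proofs and conventions

Appendix B proves the upper bounds for (M). Appendix C constructs the hard environment and proves the lower bounds for (M). Appendix D treats (Q).

We rescale the losses so that $\ell=1$, and hence $\mu=1-q$. This leaves $\eta\mu$ and $\eta\sigma$ unchanged. We write $|\cdot|$ for the Euclidean norm and usually omit $t$. A tilde marks a value after the drift, so $\tilde e=e_t+\Delta_t=\theta_t-\theta_{t+1}^\star$. A prime marks time $t+1$.

A $\mu$-strongly convex, $L$-smooth loss satisfies $(\mu+L)\langle g,\tilde e\rangle\ge|g|^2+\mu L|\tilde e|^2$, where $g$ is its exact gradient [20, Theorem 2.1.12]. In our normalization,

$$2\langle g,\tilde e\rangle\ge|g|^2+s^2|\tilde e|^2,\qquad\text{equivalently}\qquad|g-\tilde e|\le q|\tilde e|.\tag{A.1}$$

Note that $1/\kappa\le s^2\le4/\kappa$.

**Lemma A.1.** The root $r=r(\beta)$ lies in $[q,1)$, increases with $\beta$, and satisfies

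$$\frac{\beta^2}{r^2}+\frac{(1-\beta)^2s^2}{1-r^2}=1,\qquad\frac r{1-r}\le\frac H{1-q},\qquad r\ge q^{1/H}.$$

*Proof.* The polynomial $x^2-(1-\beta)qx-\beta$ is nonpositive at $q$ and positive at $1$. Monotonicity follows from $\beta=r(r-q)/(1-qr)$. Since $r-\beta/r=(1-\beta)q$,

$$(1-r^2)(1-\beta^2/r^2)=(1-\beta)^2-(r-\beta/r)^2=(1-\beta)^2s^2.$$

This is the first relation. The second follows from $(1-r)(r+\beta)=r(1-\beta)(1-q)$. For the third, weighted AM–GM in (2.1) gives $r^2\ge(qr)^{1-\beta}$. ∎

The next lemma uses a standard auxiliary sequence, as in [21].

**Lemma A.2.** Run (Q), allowing $p=\beta$, with a constant step in a noiseless environment. Put $y_t=e_t-\eta hm_t$. Then $y'=\tilde y-\eta g$ and $\limsup|e_t|\le\limsup|y_t|+h\Delta$.

*Proof.* Put $z=y+\eta m/(1-\beta)$. Substitution in (Q) gives $y'=\tilde y-\eta g$, together with

$$e=(1-p)y+pz,\qquad z'=\beta z+(1-\beta)y+\Delta_t.$$

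Thus $\limsup|z_t|\le\limsup|y_t|+\Delta/(1-\beta)$, and the claim follows. ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 3.1

Replace $L$ by $2/(\eta H)-\mu\ge L$, and then normalize. We may thus assume $\eta=1/H$. Define

$$V(e,m)=|e|^2+\beta|e-m|^2,\qquad w=\tilde e-m'=\beta(\tilde e-m)+(1-\beta)(\tilde e-g).$$

Then $e'=(1-\eta)\tilde e+\eta w$ and $e'-m'=-\eta\tilde e+(1+\eta)w$. For $\eta=\frac{1-\beta}{1+\beta}$, the cross terms cancel and

$$V(e',m')=\beta|\tilde e|^2+|w|^2.$$

By (A.1) and the centering of the noise,

$$\mathbb E\,V(e',m')\le\mathbb E\left|\begin{pmatrix}(1-\beta)q&\sqrt\beta\\ \sqrt\beta&0\end{pmatrix}\begin{pmatrix}|\tilde e|\\ \sqrt\beta\,|\tilde e-m|\end{pmatrix}\right|^2+(1-\beta)^2\sigma^2 .$$

The matrix is symmetric with eigenvalues $r$ and $-\beta/r$, so its norm is $r$. Put $N_t^2=\mathbb E\,V(e_t,m_t)/(1+\beta)$. Then $N_0=|e_0|$, and Minkowski's inequality gives

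$$N_{t+1}^2\le r^2(N_t+\Delta)^2+(1+\beta)\eta^2\sigma^2.$$

Let $Z^2=(1+\beta)\eta^2\sigma^2/(1-r^2)$. Since $(x+rZ)^2+(1-r^2)Z^2\le(x+Z)^2$ for $x\ge0$, induction yields

$$N_t\le r^t|e_0|+\frac{r\Delta}{1-r}+Z.$$

By Lemma A.1, $r/(1-r)\le1/(\eta\mu)$. Hence $r\le(1+\eta\mu)^{-1}$ and $Z^2\le4\eta\sigma^2/\mu$. As $\mathbb E|e_t|^2\le2N_t^2$, the first and last claims follow.

In a noiseless environment the same recursion holds pathwise. Moreover, $V/(1+\beta)\ge|e-\frac\beta{1+\beta}m|^2=|y|^2$. Lemma A.2 gives

$$\limsup|e_t|\le\frac{\kappa+1}2H\Delta+\frac{H-1}2\Delta\le\frac{\kappa+2}2H\Delta.\qquad∎$$

### B.2 Proof of Theorem 3.3(2)

Fix a trajectory, and put $c=1/16$ and $f_t=1-\beta_t$. Define, backwards from $a_T=0$,

$$A_t=f_t+a_{t+1},\qquad a_t=\beta_tA_t.$$

Induction gives $a_t\le1$, so $A_t\le2$ and $a_t\le2\beta_t$. Also $a_0=0$. Put $y_t=e_t-ca_tm_t$ and $W_t=|y_t|^2+2c^2a_t|m_t|^2$. Then $y'=y-cfAg$, and

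$$a'|m'|^2\le A|m'|^2=a|m|^2+fA|g|^2-\beta fA|g-m|^2.$$

Therefore

$$W'-W\le cfA\Big\{-2\langle g,e\rangle+c\big[2a\langle g,m\rangle+(fA+2)|g|^2-2\beta|g-m|^2\big]\Big\}.$$

The square bracket is at most

$$\beta\big(8|g||m|-2|m|^2-2|g|^2\big)+(2f+2)|g|^2\le16|g|^2-\beta|m|^2.$$

By (A.1), $W'-W\le-cfA(s^2|e|^2+c\beta|m|^2)$. Since $W\le2|e|^2+8c^2\beta|m|^2$, we obtain $W'\le(1-s^2fA/32)W$.

Finally, $\sum_{t<T}f_tA_t=\sum_{t<T}(f_t+a_{t+1}-a_t)\ge F_T$. The claim follows from $W_0=|e_0|^2$ and $W_T=|e_T|^2$. ∎

### B.3 Proof of Theorem 3.6(2)

If $g=0$, then $e'=\tilde e=0$. Otherwise put $\hat g=|g|m'/|m'|$. The restart rule ensures that the cosine between $m'$ and $g$ is at least $1-1/(8\kappa)\ge1-s^2/8$. Thus $|\hat g-g|\le s|g|/2$, and (A.1) gives

$$2\langle\hat g,\tilde e\rangle\ge|g|^2+s^2|\tilde e|^2-s|g||\tilde e|\ge\tfrac12\big(|g|^2+s^2|\tilde e|^2\big).$$

Hence $|e'|^2=|\tilde e-\hat g/2|^2\le(1-s^2/4)|\tilde e|^2$. It follows that $|e'|\le(1-\frac1{8\kappa})(|e|+\Delta)$. ∎

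## C Proofs of the lower bounds

### C.1 The rotating environment

Identify $\mathbb R^2$ with $\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Put $\lambda=s^2+iqs$, so that

$$|\lambda|=s,\qquad-i\lambda/\tau=1-\lambda=q^2(1-i\tau).$$

Once $\theta_{t+1}^\star$ is chosen, define

$$\mathsf A_tx=x+q\,\omega_t\bar x,\qquad\omega_t=(-q+is)\,\tilde e\big/\overline{\tilde e},$$

with $\omega_t=1$ if $\tilde e=0$. The map $x\mapsto\omega_t\bar x$ is a reflection. Hence $\mathsf A_t$ is symmetric, with eigenvalues $1-q=\mu$ and $1+q=L$. The loss

$$G_{t+1}(\theta)=\tfrac12\langle\theta-\theta^\star_{t+1},\mathsf A_t(\theta-\theta^\star_{t+1})\rangle$$

is therefore admissible, and its gradient at $\theta_t$ is $g=\lambda\tilde e$. For $d>2$, add a fixed quadratic in the other coordinates, minimized at their initial values.

Define the rotated buffer and the potential

$$u=-im/\tau,\qquad\Phi(e,u)=|e|^2-|e-u|^2=2\langle e,u\rangle-|u|^2.$$

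Write $\Phi_t=\Phi(e_t,u_t)$, $X=|\tilde e|$, $D=|\tilde e-u|$ and $\tilde\Phi=X^2-D^2$.

**Lemma C.1 (The step size cannot change the potential).** For every $\eta_t\in\mathbb R$:

- (a) $\Phi'\ge r(\beta_t)^2\,\tilde\Phi$.
- (b) If $D\ge sX$, then $\Phi'\ge\tilde\Phi$.
- (c) If $u=0$ or $\beta_t=0$, then $\Phi'=(1-\beta_t^2)q^2X^2$.

*Proof.* Write $\beta=\beta_t$. The step $-\eta_tm'$ is orthogonal to $u'$, so $\Phi'=\Phi(\tilde e,u')$. Since $u'=\beta u+(1-\beta)(1-\lambda)\tilde e$,

$$\Phi'=X^2-\big|\beta(\tilde e-u)+(1-\beta)\lambda\tilde e\big|^2\ \ge\ X^2-\big(\beta D+(1-\beta)sX\big)^2.$$

This proves (b). The equality proves (c), because $|\beta+(1-\beta)\lambda|^2=\beta^2+(1-\beta^2)s^2$. For (a), Cauchy–Schwarz and the first relation in Lemma A.1 give

$$\big(\beta D+(1-\beta)sX\big)^2\le r^2D^2+(1-r^2)X^2.\qquad∎$$

### C.2 Proof of Theorems 3.2 and 3.3(1)

Keep the minimizer fixed. Apply Lemma C.1(c) in round $0$ and Lemma C.1(a) afterwards, and use $|e_T|^2\ge\Phi_T$. This gives the product bound. Monotonicity of $r$ and Theorem 3.1 then give the exact rate. Theorem 3.3(1) follows from $r(\beta_t)\ge q^{1/H(\beta_t)}$. ∎

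**Remark C.2 (Step sizes inside the buffer).** The same optimal rate holds for the form $v_{t+1}=\beta v_t-\gamma_tg_t$, $\theta_{t+1}=\theta_t+v_{t+1}$, with $v_0=0$ and arbitrary $\gamma_t$.

To see this, put $y_t=e_t+\frac\beta{1-\beta}v_t$ and $\check m_{t+1}=\lambda e_t$. In the environment above, $\check m_1=\lambda y_0$ and

$$\check m_{t+1}=\beta\check m_t+(1-\beta)\lambda y_t\quad(t\ge1),\qquad y_{t+1}=y_t-\tfrac{\gamma_t}{1-\beta}\check m_{t+1}.$$

This is the recursion of Lemma C.1. Hence $H\max(|e_T|,|e_{T-1}|)\ge|y_T|\ge q\,r(\beta)^{T-1}|e_0|$.

### C.3 Proof of Theorem 3.4

Theorem 3.1 gives the upper bound. For the lower bound, assume $\Delta>0$. Choose $\Delta_0$ of norm $\Delta$ with $\tilde e_0\ne0$, and afterwards take $\Delta_t=\Delta u_t/|u_t|$. Then

$$\tilde\Phi=\Phi+2\Delta|u|.\tag{C.1}$$

By Lemma C.1 and induction, $\Phi_t>0$ for $t\ge1$. In particular $u_t\ne0$, so the drift is well defined.

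Put $c=\sqrt{(1-s)/(1+s)}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $D<sX$, then $|u|\ge X-D\ge c\sqrt{\tilde\Phi}$, and (C.1) implies $\sqrt{\tilde\Phi}\ge\sqrt\Phi+c\Delta$. By Lemmas C.1 and A.1, every round $t\ge1$ therefore satisfies

$$\sqrt{\Phi'}\ge q^{1/H(\beta_t)}\big(\sqrt\Phi+c\Delta\big)\qquad\text{or}\qquad\Phi'\ge\Phi+2\Delta|u|.\tag{C.2}$$

**Lemma C.3.** Let $0<P_t\le\Phi_t$ and $a,b>0$. Suppose each round $t\ge1$ satisfies

$$\text{(I)}\ \ \sqrt{P_{t+1}}\ge q^{1/H}\big(\sqrt{P_t}+a\big)\qquad\text{or}\qquad\text{(II)}\ \ P_{t+1}\ge P_t+b|u_t|.$$

Then $\liminf|e_t|\ge\frac{\kappa-1}2Ha$.

*Proof.* Put $R=a/(q^{-1/H}-1)$. By concavity, $q^{-1/H}-1\le(q^{-1}-1)/H$, so $R\ge\frac{\kappa-1}2Ha$.

The deficit $(R-\sqrt{P_t})_+$ never increases, and it contracts by $q^{1/H}$ under (I). If (I) occurs infinitely often, the claim follows from $|e_t|^2\ge P_t$.

Otherwise (II) eventually always holds. Then either $P_t\to\infty$, or $u_t\to0$ while $P_t$ stays bounded away from zero. Since $P_t\le\min(|e_t|^2,2|e_t||u_t|)$, both cases give $|e_t|\to\infty$. ∎

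For policies in $\Pi_\beta$, apply the lemma to (C.2) with $P_t=\Phi_t$ and $a=c\Delta$. The identity $c(\kappa-1)=(\sqrt\kappa-1)^2$ completes the proof. ∎

### C.4 Proof of Corollary 3.5

For the upper bound, use Theorem 3.1 with $\eta=\min\{1/(\ell H),(\Delta^2/(\mu\sigma^2))^{1/3}\}$.

Theorem 3.4 and Fatou's lemma give the first term of the lower bound. This term dominates when $\sigma<\mu\Delta$.

Otherwise we use the standard two-point method. Let $n=\lfloor(\sigma/(\mu\Delta))^{2/3}\rfloor$, take $T\ge n$, and fix a unit vector $z$. Consider

$$G_t(\theta)=\tfrac\mu2|\theta-\theta_t^\star|^2,\qquad\theta^\star_t=\theta_0\pm\Delta(t-T+n)_+z,$$

with independent $N(0,\sigma^2)$ noise along $z$. By the chain rule, the two observation laws have KL divergence at most $2\mu^2\Delta^2n^3/\sigma^2\le2$.

Any test between two such laws errs under one of them with probability at least $e^{-2}/4$ [22, Theorem 2.2]. Thus $\mathbb E|e_T|^2\ge e^{-2}n^2\Delta^2/4$ for one sign, which gives the second term. ∎

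### C.5 Proof of Theorem 3.6(1)

Give round $0$ and each restart round age $0$, and let the age increase by one in every other round. Dividing the buffer by its total weight puts the method in the form (M). In a round of age $j$, its momentum parameter is

$$\hat\beta_j=\frac{\beta(1-\beta^j)}{1-\beta^{j+1}}.$$

Run the environment of Section C.3 against this normalized method. With $x_j=1+\beta-2\beta^{j+1}$, we have for $j\ge1$

$$0\le\epsilon_j:=\frac1{H(\hat\beta_j)}-\frac1H=\frac\beta{1+\beta}\cdot\frac{x_j-x_{j-1}}{x_j}\le\frac12\log\frac{x_j}{x_{j-1}}.$$

Hence $\sum_{j\ge1}\epsilon_j\le E:=\frac12\log H$. After a round $t$ of age $j$, define

$$P_{t+1}=q^{\,2\sum_{i>j}\epsilon_i}\,\Phi_{t+1}.$$

By (C.2), each round $t\ge1$ without a restart satisfies (I) or (II), with $a=q^Ec\Delta$ and $b=2q^{2E}\Delta$.

Now consider a restart round, and let $\psi$ be the angle between $\tilde e$ and the rotated buffer $u$ before the restart. Since $\tilde\Phi>0$, we have $\psi<\pi/2$. Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,

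$$\tilde\Phi=2X|u|\cos\psi-|u|^2\le X^2\cos^2\psi\le X^2e^{-\psi^2}.$$

The angle between $\tilde e$ and $(1-\lambda)\tilde e=-ig/\tau$ is $\alpha=\arccos q$, which satisfies $\alpha^2\le2\log(1/q)$. The angle between $m$ and $g$ is therefore at most $\psi+\alpha$, and

$$S_t\le(\psi+\alpha)^2/2\le\psi^2+\alpha^2.$$

As $\log(1/q)\le2/(\kappa-1)$, the restart threshold gives $\psi^2\ge(2+2E)\log(1/q)$. By Lemma C.1(c),

$$P_{t+1}\ge q^{2+2E}X^2\ge\tilde\Phi\ge P_t+2\Delta|u_t|.$$

So restart rounds satisfy (II). Apply Lemma C.3 and use $q^E\ge H^{-1/(\kappa-1)}$. ∎

## D Proof of Theorem 3.7

Put $f=1-\beta$, $k=\beta-p$ and $Y=fH=f+2p$. If $\Lambda\le1$, then $Y^2\ge f^2H\ge4k/(\kappa-1)$ and $k\ge1-Y$. For $\kappa\ge4$, this implies

$$Y\ge\kappa^{-1/2}.\tag{D.1}$$

### D.1 Lower bound below the threshold

Use the rotating environment, and assume $\Delta>0$. Define

$$b=e-m/\lambda,\qquad c=1-k/q,\qquad\Psi(e,b)=|e|^2-c|b|^2-2\tau\langle b,ie\rangle.$$

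We have $c<1$ and $c=f+p-2k/(\kappa-1)$. By (D.1), $Y/4\le c\le Y$ for large $\kappa$. Maximizing over $b$ gives

$$\Psi\le(1+\tau^2/c)|e|^2=(1+O(\tau))|e|^2.\tag{D.2}$$

**Step 1: The learner's move.** The step $v=e'-\tilde e$ is a real multiple of $\lambda(\tilde e-p\tilde b)$. It is therefore orthogonal to $(1-i\tau)(\tilde e-p\tilde b)$, which gives

$$|e'|^2-|\tilde e|^2=|v|^2+2\langle v,\ i\tau\tilde e+p(1-i\tau)\tilde b\rangle.$$

Using $b'=\beta\tilde b+v$, we obtain

$$\Psi'-\tilde\Psi=(1-c)|v|^2+2\langle v,(p-c\beta+i\tau k)\tilde b\rangle+c(1-\beta^2)|\tilde b|^2+2\tau f\langle\tilde b,i\tilde e\rangle.$$

After minimizing over all $v\in\mathbb C$, the coefficient of $|\tilde b|^2$ is

$$c(1-\beta^2)-\frac kq(1+\beta^2-2\beta q)=f^2H-\frac{4k}{\kappa-1}=f^2K,\qquad K:=H(1-\Lambda)\ge\varepsilon H.$$

Thus, for every step size,

$$\Psi'-\tilde\Psi\ \ge\ Kf^2|\tilde b|^2-2\tau f|\tilde b||\tilde e|\ \ge\ -\tau^2|\tilde e|^2/K.\tag{D.3}$$

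**Step 2: The drift.** The drift adds $\Delta_t$ to both $e$ and $b$. With $U=(1-i\tau)e-(c-i\tau)b$, we have

$$\tilde\Psi=\Psi+2\langle\Delta_t,U\rangle+(1-c)|\Delta_t|^2,\qquad\tilde U=U+(1-c)\Delta_t.$$

Choose $\Delta_t$ of norm $\Delta$ in the direction of $U$, or in any direction if $U=0$. Then

$$\tilde\Psi-\Psi\ge\max\{0,\ 2\Delta|\tilde U|-\Delta^2\}.\tag{D.4}$$

**Step 3: An invariant region.** Put $R=(1-C\tau)\,2K\Delta/\tau^2$, where $C=C(\varepsilon)$ is chosen below and $\kappa$ is large enough that $C\tau\le1/2$. We show that $\Psi\ge R^2$ implies $\Psi'\ge R^2$.

If $|\tilde b|\ge2\tau|\tilde e|/(fK)$, this follows from (D.3) and (D.4).

Otherwise $|\tilde b|\le2\tau|\tilde e|/(\varepsilon Y)$, so $|\tilde b|=O(|\tilde e|)$ and $c|\tilde b|=O(\tau|\tilde e|)$. Both $\sqrt{\tilde\Psi}$ and $|\tilde U|$ then equal $(1+O(\tau))|\tilde e|$. Also $\Delta=O(\tau^2R)$. Hence (D.4) gives $\sqrt{\tilde\Psi}\ge R+(1-O(\tau))\Delta$, and (D.3) gives

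$$\sqrt{\Psi'}\ge\Big(1-(1+O(\tau))\frac{\tau^2}{2K}\Big)\Big(R+(1-O(\tau))\Delta\Big).$$

The implied constants do not depend on $C$, so the right side is at least $R$ for sufficiently large $C$.

Since $m_0=0$, we have $\Psi_0=(1-c)|e_0|^2$. Choose $\theta_0^\star$ so that $\Psi_0\ge R^2$. By (D.2), $|e_t|\ge(1-O(\tau))R$ for all $t$. The lower bound follows from $2/\tau^2=(\kappa-1)^2/(2\kappa)$.

### D.2 Upper bound below the threshold

Take $\kappa$ large enough that $5s\le1$, and let $\eta=1/(H+5sh)$. With $y$ as in Lemma A.2, put

$$W=|y|^2+(1+5s)\frac{\eta^2h}f|m|^2.$$

Use (A.1), $2\langle g,m\rangle\le|g|^2+|m|^2$ and $|m'|^2\le\beta|m|^2+f|g|^2$. The terms in $|g|^2$ cancel, leaving

$$W'-\tilde W\le-\eta s^2|\tilde e|^2-5s\eta^2h|m|^2.$$

By Young's inequality,

$$\tilde W\le(1+s)|\tilde e|^2+\big[(1+1/s)h+2/f\big]\eta^2h|m|^2.$$

Put $\omega=\eta s^2/(1+s)$. Then $\omega(1+1/s)h\le s/2$, and (D.1) gives $2\omega/f\le2s^2/Y\le4s$. Thus $W'\le(1-\omega)\tilde W$.

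The drift increases $\sqrt W$ by at most $\Delta$, so $\limsup|y_t|\le2\Delta/\omega$. Lemma A.2 yields

$$\limsup|e_t|\le2\Delta/\omega+h\Delta=(1+O(s))\,\kappa H\Delta/2.$$

### D.3 Upper bound above the threshold

Take $\eta=1/(1-p)$, and define

$$a=e+m/f,\qquad\phi=\frac f{1-p}\in(0,1),\qquad\rho=p\phi.$$

The drift adds $\Delta_t$ to both $e$ and $a$, and (Q) becomes

$$e'=(\tilde e-g)+\rho(\tilde e-\tilde a),\qquad a'=(1-\phi)\tilde a+\phi\tilde e.$$

**Case 1: $\rho\le(1-q)/4$.** By (A.1), the vector $x=(|e|,|a|)^\top$ satisfies, entrywise,

$$x'\le\begin{pmatrix}q+\rho&\rho\\ \phi&1-\phi\end{pmatrix}(x+\Delta\mathbf 1).$$

This positive matrix has row sums $q+2\rho<1$ and $1$, so its spectral radius is below one. The fixed point of the affine map satisfies $x_2=x_1+\Delta/\phi$ and $x_1=(q+2\rho)(x_1+\Delta)+p\Delta$. Hence

$$\limsup|e_t|\le\frac{4\Delta}{1-q}=2(\kappa+1)\Delta.$$

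**Case 2: $\rho>(1-q)/4$.** Put $j=\rho/\sqrt{1-\phi}$. Since $1-\phi=k/(1-p)$ and $k\le1-p$,

$$j\le\frac{pf}k\le\frac{f^2H}{2k}=\frac{1-q}{q\Lambda}.$$

As $\Lambda\ge1+\varepsilon$, for large $\kappa$ we have $\chi:=q+j\le1-c_\varepsilon/\kappa$ with $c_\varepsilon>0$. By (A.1) and Cauchy–Schwarz,

$$|e'|^2\le\chi\big(q|\tilde e|^2+j(1-\phi)|\tilde e-\tilde a|^2\big).$$

We also have the identity

$$|a'|^2=(1-\phi)|\tilde a|^2+\phi|\tilde e|^2-\phi(1-\phi)|\tilde e-\tilde a|^2.$$

For $W=|e|^2+(\chi j/\phi)|a|^2$, the terms in $|\tilde e-\tilde a|^2$ cancel, so

$$W'\le\max\{\chi^2,1-\phi\}\,\tilde W.$$

Here $\phi>(1-q)/4$ and $j<1-q$. The contraction factor is therefore $1-\Omega(1/\kappa)$, and $\chi j/\phi\le4$. The drift increases $\sqrt W$ by at most $\sqrt5\,\Delta$, and we conclude that $\limsup|e_t|=O(\kappa\Delta)$. ∎
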